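\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Eb}{\mathcal{E}_h^{\partial}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\PU}{\Pi_{U_{ad}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title[Limits of an HDG error estimator for Neumann boundary control]
{Limits of residual-type a posteriori error estimation for HDG methods
for Neumann boundary control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Leng and Chen proposed a residual-type error estimator $\eta$ for a hybridizable
discontinuous Galerkin method of degree $k$ for box-constrained Neumann boundary
control with variational discretization. Their reliability bound omits a boundary
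residual. Part of it is created by the discrete control and is present even when
the given Neumann datum $g$ is zero. For $g=0$ we determine exactly when the bound
survives. It holds for $k=1$ in two and three dimensions. For every $k\ge2$ it
fails, for a fixed problem on the unit square or cube, along nested bisection
meshes whose size tends to zero. For $k=2$ in two dimensions and sufficiently fine
boundary meshes, the error is at most $C\eta\sqrt{\log(2+1/\eta)}$, and this is
optimal. For $k\ge2$ in three dimensions no bound $o(\eta^{7/8})$ holds. For
$k\ge3$ and uniform criss-cross meshes of the square we construct uniformly bounded
piecewise polynomial data for which $\eta=0$ while the error is of exact order
$h^{5/2}$. Finally, for $k\ge2$, adding a mesh-scaled $L^p$ norm of the omitted
residual never gives an estimator that is both reliable and efficient up to data
oscillation.
\end{abstract}
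\maketitle

\section{Introduction}\label{sec1}
An adaptive finite element method relies on its error estimator both to select
elements and to decide when to stop. In optimal control with box constraints, the
variational discretization of Hinze \cite{h2005} produces a control with kinks
that do not follow the mesh. One may ask whether an estimator has to measure these
kinks, or whether the residuals of the discrete state and adjoint already reveal
them.

Residual-type estimators for Neumann boundary control go back to Liu and Yan
\cite{ly2001} and to Hoppe, Iliash, Iyyunni and Sweilam \cite{hiis2006}. Interior
penalty methods were treated by Benner and Y\"ucel \cite{by2017}. In \cite{krs2014},
Kohls, R\"osch and Siebert reduced the analysis of full and variational
discretizations to that of two linear problems. In \cite{gkvw2025}, Gaspoz,
Kreuzer, Veeser and Wollner proved that the error of a conforming approximation is
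equivalent to a dual norm of its residual, with improved dependence on the cost of
the control. In these frameworks the whole discrete control enters the residual of
the state equation.

A hybridizable discontinuous Galerkin (HDG) method \cite{cgl2009} sees only the
polynomial moments of a Neumann datum. For linear elliptic equations its a
posteriori analysis was developed by Cockburn and Zhang \cite{cz2012,cz2013} and by
Ainsworth and Fu \cite{af2018}, among others. In \cite{lc2020}, Leng and Chen
combined an HDG method of degree $k$ with variational discretization and introduced
an estimator $\eta$ in which the control does not appear. Theorem~4.1 of
\cite{lc2020} asserts that the total error $E$ satisfies $E\le C\eta$. (We refer
throughout to the arXiv version.) The proof drops the residual $(I-\Pi)(u_h+g)$,
where $u_h$ is the discrete control, $g$ is the given Neumann datum and $\Pi$ is
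the $L^2$-projection onto polynomials of degree $k$ on the boundary faces.

The contribution of $g$ is an ordinary data oscillation. The role of such terms is
well understood: Morin, Nochetto and Siebert \cite{mns2000} showed that adaptive
methods cannot ignore them, Cohen, DeVore and Nochetto \cite{cdn2012} showed that
they can decay more slowly than the error, and Kreuzer and Veeser \cite{kv2021}
constructed error-dominated versions. The contribution of $u_h$ is of a different
kind, because the method creates it even from fully resolved data. We know of no
earlier work that decides whether it is controlled by the other residuals, or
whether its usual weighted $L^2$ norm is controlled by the error.

We answer both questions for the method of \cite{lc2020}. For $g=0$ and dimension
$d\in\{2,3\}$ the results are as follows.
\begin{enumerate}
\item For $k=1$ the bound $E\le C\eta$ is true on all shape regular meshes
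(Theorem~\ref{thm:k1}).
\item For $k=2$, $d=2$ and sufficiently small boundary edges,
$E\le C\eta\sqrt{\log(2+1/\eta)}$ (Theorem~\ref{thm:k2}).
\item For $k\ge2$ and $\Omega=(0,1)^d$, no bound $o(\eta\sqrt{\log(1/\eta)})$ holds
if $d=2$, and no bound $o(\eta^{7/8})$ holds if $d=3$. This is so even for fixed
data, along suitable nested meshes whose size tends to zero
(Theorem~\ref{thm:lower}).
\item For $k\ge3$ and $\Omega=(0,1)^2$, uniform criss-cross meshes admit uniformly
bounded, mesh-dependent data without oscillation such that $\eta=0$ and $E$ is of
order $h^{5/2}$ (Theorem~\ref{thm:zero}).
\item For $k\ge2$ and $\Omega=(0,1)^d$, no mesh-scaled $L^p$ norm of the omitted
residual makes the estimator both reliable and efficient (Theorem~\ref{thm:Lp}).
\end{enumerate}
Thus for $g=0$ the reliability theorem of \cite{lc2020} holds if and only if $k=1$.
In the plane, on fine meshes, we obtain its optimal replacement for every degree.

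Sections \ref{sec2} and \ref{sec3} describe the problem and the scheme. The upper
bounds are proved in Section~\ref{sec4} and the lower bounds in
Section~\ref{sec5}. Section~\ref{sec6} contains the examples with $\eta=0$, and
Section~\ref{sec7} lists what remains open.

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the domain, the
degree, the shape regularity and the parameters $\alpha,u_a,u_b$ below. The notation
$A\approx B$ means $A\lesssim B\lesssim A$.

\section{The Neumann boundary control problem}\label{sec2}
Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or
polyhedron with boundary $\Gamma$ and outer unit normal $\n$. The norm of $H^s(D)$
is $\|\cdot\|_{s,D}$. We use $(\cdot,\cdot)$ for $L^2$ products over volumes and
$\langle\cdot,\cdot\rangle$ for those over surfaces. We set $t_\pm=\max\{\pm t,0\}$
and
\[
\|\psi\|_*=\sup_{0\ne\varphi\in H^1(\Omega)}
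\frac{\langle\psi,\varphi\rangle_\Gamma}{\|\varphi\|_{1,\Omega}} .
\]

Given $f,y_d\in L^2(\Omega)$, $g\in L^2(\Gamma)$ and constants $\alpha>0$,
$u_a<u_b$, the problem is to minimize
\[
\mathcal{J}(y,u)=\tfrac12\|y-y_d\|_{0,\Omega}^2+\tfrac\alpha2\|u\|_{0,\Gamma}^2
\]
over $u\in U_{ad}=\{v\in L^2(\Gamma):u_a\le v\le u_b\}$, subject to
$-\Delta y+y=f$ in $\Omega$ and $\partial_\n y=u+g$ on $\Gamma$.

Let $S(\phi,\psi)\in H^1(\Omega)$ be the weak solution of $-\Delta v+v=\phi$,
$\partial_\n v=\psi$. The unique minimizer is characterized by \cite{l1971}
\begin{equation}\label{opt}
y=S(f,u+g),\qquad z=S(y-y_d,0),\qquad u=\PU(-z|_\Gamma/\alpha),
\end{equation}
where $\PU$ is pointwise truncation to $[u_a,u_b]$. The fluxes are
$\mathbf{p}=-\nabla y$ and $\mathbf{q}=-\nabla z$.

\section{The HDG discretization}\label{sec3}
Let $\Th$ be a conforming, shape regular mesh of closed simplices, and let $\Eb$ be
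the set of its boundary faces. The diameters of an element $K$ and a face $F$ are
$h_K$ and $h_F$. Subscripts $\Th$ and $\partial\Th$ indicate sums over elements and
element boundaries. Derivatives of discrete functions are taken elementwise, and
$\|\cdot\|_{1,h}$ is the broken $H^1$ norm.

For $k\ge1$ let $\mathbf{V}_h^k$, $W_h^k$ and $M_h^k$ be the discontinuous piecewise
$\mathcal{P}^k$ spaces of vector fields, of scalars and of functions on the faces.
The $L^2$-projections onto $W_h^k$ and onto $M_h^k|_\Gamma$ are $\Pi^o$ and $\Pi$.
On each face, $\Pi$ is uniformly bounded in $L^1$ and in $L^\infty$.

As in \cite{lc2020}, we take $\tau=h_K^{-1}$ on $\partial K$. We define
$S_h(\phi,\psi)=(\bs_h,v_h,\widehat v_h)\in\mathbf{V}_h^k\times W_h^k\times M_h^k$ by
\begin{subequations}\label{hdg}
\begin{align}
(\bs_h+\nabla v_h,\mathbf{r})_{\Th}
-\langle v_h-\widehat v_h,\mathbf{r}\cdot\n\rangle_{\partial\Th}&=0,\label{hdg:a}\\
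-(\bs_h,\nabla w)_{\Th}+(v_h,w)_{\Th}
+\langle\widehat\bs_h\cdot\n,w\rangle_{\partial\Th}&=(\phi,w)_{\Th},\label{hdg:b}\\
-\langle\widehat\bs_h\cdot\n,\mu\rangle_{\partial\Th}
&=\langle\psi,\mu\rangle_\Gamma\label{hdg:c}
\end{align}
\end{subequations}
for all $(\mathbf{r},w,\mu)$ in the same space, where
$\widehat\bs_h\cdot\n=\bs_h\cdot\n+\tau(v_h-\widehat v_h)$. Equation \eqref{hdg:c}
says that the numerical flux is single valued on interior faces and that
\begin{equation}\label{flux}
-\widehat\bs_h\cdot\n=\Pi\psi\quad\text{on }\Gamma .
\end{equation}
The scheme of \cite{lc2020} is
\begin{equation}\label{dopt}
\begin{gathered}
(\mathbf{p}_h,y_h,\widehat y_h)=S_h(f,u_h+g),\qquad
(\mathbf{q}_h,z_h,\widehat z_h)=S_h(y_h-y_d,0),\\
u_h=\PU(-\widehat z_h|_\Gamma/\alpha).
\end{gathered}
\end{equation}

For a discrete triple $X=(\bs,v,\widehat v)$, let $\mathcal{B}(X;w,\mu)$ be the sum
of the left-hand sides of \eqref{hdg:b} and \eqref{hdg:c}. If
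$X'=(\bs',v',\widehat v')$ satisfies \eqref{hdg:a}, then testing that equation with
$\bs$ gives
\begin{equation}\label{energy}
\mathcal{B}(X;v',\widehat v')=(\bs,\bs')_{\Th}+(v,v')_{\Th}
+\langle\tau(v-\widehat v),v'-\widehat v'\rangle_{\partial\Th}.
\end{equation}
The right-hand side is an inner product, whose norm we denote by $\tn{\cdot}$.
Hence $S_h$ is well defined, and for $X=S_h(\phi,\psi)$, $X'=S_h(\phi',\psi')$ we have
\begin{equation}\label{sym}
(\phi,v')_\Omega+\langle\psi,\widehat v'\rangle_\Gamma
=(\phi',v)_\Omega+\langle\psi',\widehat v\rangle_\Gamma .
\end{equation}
By \eqref{sym}, the system \eqref{dopt} is the optimality system for minimizing
$\mathcal{J}$ over $U_{ad}$ subject to the discrete state equation. This problem is
uniformly convex, so \eqref{dopt} has exactly one solution. Adding the variational
inequalities that define the projections in \eqref{opt} and \eqref{dopt}, we get
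\begin{equation}\label{vi}
\alpha\|u-u_h\|_{0,\Gamma}^2\le\langle\widehat z_h-z,u-u_h\rangle_\Gamma .
\end{equation}

\section{The residual-type a posteriori error estimator}\label{sec4}
For $(\bs_h,v_h,\widehat v_h)=S_h(\phi,\psi)$ put
\[
\xi_K(\phi,\psi)^2=\|\bs_h+\nabla v_h\|_{0,K}^2
+h_K^2\|\phi-\nabla\cdot\bs_h-v_h\|_{0,K}^2
+h_K^{-1}\|v_h-\widehat v_h\|_{0,\partial K}^2
\]
and $\xi^2=\sum_K\xi_K^2$. Then $\xi$ is a seminorm of $(\phi,\psi)$. The estimator,
the error and the data oscillation of \cite{lc2020} are
\begin{align*}
\eta^2&=\sum_K\eta_K^2,\qquad \eta_K^2=\xi_K(f,u_h+g)^2+\xi_K(y_h-y_d,0)^2,\\
E&=\|u-u_h\|_{0,\Gamma}+\|\mathbf{p}-\mathbf{p}_h\|_{0,\Omega}+\|y-y_h\|_{1,h}
+\|\mathbf{q}-\mathbf{q}_h\|_{0,\Omega}+\|z-z_h\|_{1,h},\\
\osc(f,y_d)^2&=\sum_Kh_K^2\big(\|f-\Pi^of\|_{0,K}^2+\|y_d-\Pi^oy_d\|_{0,K}^2\big).
\end{align*}
Note that $\osc(f,y_d)\le\eta$. We also need the boundary residual and the
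mesh-scaled Lebesgue norms
\[
r_h=(I-\Pi)(u_h+g),\qquad
\nu_p(\psi)^2=\sum_{F\in\Eb}h_F^{d-2(d-1)/p}\|\psi\|_{L^p(F)}^2,
\quad 1\le p\le\infty .
\]
H\"older's inequality gives $\nu_p\lesssim\nu_{s}$ for $p\le s$. The classical
weighted norm is $\nu_2$.

\subsection{Auxiliary results}
The tools in this subsection are standard; see \cite{af2018,cz2012,cz2013,kp2003}
for related arguments. We include the proofs in order to keep track of the Neumann
datum.

\begin{lemma}\label{lem:stab}
If $X=(\bs,v,\widehat v)$ satisfies \eqref{hdg:a}, then
\begin{equation}\label{bdm}
\|\bs+\nabla v\|_{0,K}\approx h_K^{-1/2}\|v-\widehat v\|_{0,\partial K},
\end{equation}
and there is $v_c\in W_h^k\cap H^1(\Omega)$ with
\begin{equation}\label{avg}
\|v-v_c\|_{1,h}+\|\widehat v-v_c\|_{0,\Gamma}
\lesssim\|\tau^{1/2}(v-\widehat v)\|_{0,\partial\Th}.
\end{equation}
In particular $\|v\|_{1,h}+\|\widehat v\|_{0,\Gamma}\lesssim\tn{X}$. Moreover,
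\begin{equation}\label{stab}
\tn{S_h(\phi,\psi)}+\xi(\phi,\psi)\lesssim\|\phi\|_{0,\Omega}+\|\Pi\psi\|_{0,\Gamma}.
\end{equation}
\end{lemma}
\begin{proof}
For one half of \eqref{bdm}, test \eqref{hdg:a} with $\bs+\nabla v$ on $K$. For the
other half, the Brezzi--Douglas--Marini degrees of freedom \cite{bbf2013} provide a
test function $\mathbf{r}\in\mathcal{P}^k(K)^d$ with
$\mathbf{r}\cdot\n=v-\widehat v$ on $\partial K$ and
$\|\mathbf{r}\|_{0,K}\lesssim h_K^{1/2}\|v-\widehat v\|_{0,\partial K}$.

The nodal average $v_c$ of $v$ satisfies
$\sum_Kh_K^{-2}\|v-v_c\|_{0,K}^2\lesssim\sum_Fh_F^{-1}\|[v]\|_{0,F}^2$, where $[v]$
is the jump and $F$ runs over the interior faces \cite{kp2003}. Since $\widehat v$
is single valued, inverse estimates give \eqref{avg}. The next assertion follows
from \eqref{bdm}, \eqref{avg} and the trace theorem for $v_c$.

Finally, $\tn{S_h(\phi,\psi)}^2=(\phi,v_h)_\Omega+\langle\Pi\psi,\widehat v_h\rangle_\Gamma$
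by \eqref{energy}. This bounds the first term in \eqref{stab}. The bound for $\xi$
follows from \eqref{bdm} and an inverse estimate.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $H\ge0$, and let $v\in H^2(\Omega)$ satisfy $v|_K\in\mathcal{P}^k(K)$ whenever
$h_K>H$. Put $\phi=-\Delta v+v$, $\psi=\partial_\n v$ and
$(\bs_h,v_h,\widehat v_h)=S_h(\phi,\psi)$. Then
\[
\xi(\phi,\psi)+\|v-v_h\|_{0,\Omega}+\|v-\widehat v_h\|_{0,\Gamma}
\lesssim H\|v\|_{2,\Omega}.
\]
For $H=0$ we have $S_h(\phi,\psi)=(-\nabla v,v,v)$.
\end{lemma}
\begin{proof}
Let $v_I$ be the Lagrange interpolant of degree $k$ and $e=v-v_I$. Then $e=0$ on $K$
if $h_K>H$, so on every element
\[
\|e\|_{1,K}+h_K^{1/2}\|\nabla e\|_{0,\partial K}+h_K\|\Delta e\|_{0,K}
\lesssim H\|v\|_{2,K}.
\]
The triple $Z=(\mathbf{r},w,\mu)=S_h(\phi,\psi)-(-\nabla v_I,v_I,v_I)$ satisfies
\eqref{hdg:a}. By \eqref{energy}, integration by parts and Lemma~\ref{lem:stab},
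\[
\tn{Z}^2=(\nabla e,\nabla w)_{\Th}+(e,w)_{\Th}
-\langle\partial_\n e,w-\mu\rangle_{\partial\Th}\lesssim H\|v\|_{2,\Omega}\tn{Z}.
\]
Since $\phi-\nabla\cdot\bs_h-v_h=-\Delta e+e-\nabla\cdot\mathbf{r}-w$, the
assertions follow from Lemma~\ref{lem:stab} and an inverse estimate.
\end{proof}

\begin{lemma}\label{lem:apost}
Let $v=S(\phi,\psi)$, $(\bs_h,v_h,\widehat v_h)=S_h(\phi,\psi)$ and
$e=\|\nabla v+\bs_h\|_{0,\Omega}+\|v-v_h\|_{1,h}$. Then
\[
e+\|v-\widehat v_h\|_{0,\Gamma}\lesssim\xi(\phi,\psi)+\|\psi-\Pi\psi\|_*,
\qquad \|\psi-\Pi\psi\|_*\lesssim e+\xi(\phi,\psi).
\]
\end{lemma}
\begin{proof}
For $\varphi\in H^1(\Omega)$, integration by parts and \eqref{flux} give
\begin{multline*}
(\nabla v+\bs_h,\nabla\varphi)_\Omega+(v-v_h,\varphi)_\Omega
=\langle\psi-\Pi\psi,\varphi\rangle_\Gamma\\
+(\phi-\nabla\cdot\bs_h-v_h,\varphi)_{\Th}
-\langle\tau(v_h-\widehat v_h),\varphi\rangle_{\partial\Th}.
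\end{multline*}
By \eqref{hdg:b}, the sum of the last two terms does not change if we subtract from
$\varphi$ its element means. Its modulus is therefore at most
$C\xi\|\nabla\varphi\|_{0,\Omega}$. This proves the second estimate.

Now take $\varphi=v-v_c$, with $v_c$ the average of $v_h$. Since
$\|\bs_h+\nabla v_c\|_{0,\Omega}+\|v_h-v_c\|_{0,\Omega}\lesssim\xi$ by \eqref{avg},
we obtain $\|v-v_c\|_{1,\Omega}\lesssim\xi+\|\psi-\Pi\psi\|_*$. The first estimate
follows from \eqref{avg} and the trace theorem.
\end{proof}

Let $F$ be a face of $K$ and let $\overline\varphi_F$ be the mean of
$\varphi\in H^1(K)$ over $F$. The scaled trace inequality
$\|\varphi-\overline\varphi_F\|_{0,F}\lesssim h_F^{1/2}\|\nabla\varphi\|_{0,K}$ implies
\begin{equation}\label{dualL2}
\|\psi-\Pi\psi\|_*\lesssim\nu_2(\psi-\Pi\psi).
\end{equation}
For $2\le p<\infty$, the embedding $H^{1/2}(\mathbb{R})\subset L^p(\mathbb{R})$ has
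norm $O(\sqrt p)$, by the inequalities of Hausdorff--Young and H\"older. For $d=2$
we therefore have, uniformly in $p$,
\begin{equation}\label{sqrtp}
\|\varphi-\overline\varphi_F\|_{L^p(F)}\lesssim\sqrt p\,h_F^{1/p}\|\nabla\varphi\|_{0,K},
\qquad \|\varphi\|_{L^p(\Gamma)}\lesssim\sqrt p\,\|\varphi\|_{1,\Omega}.
\end{equation}

\subsection{The omitted residual}
The next result is the HDG counterpart of the relations between error and residual
in \cite{gkvw2025,krs2014}. We prove it by the usual reduction to linear problems.

\begin{theorem}\label{thm:equiv}
For every $k\ge1$,
\[
E\lesssim\eta+\|r_h\|_*,\qquad \|r_h\|_*\lesssim E+\eta,\qquad
\eta\lesssim E+\osc(f,y_d).
\]
\end{theorem}
\begin{proof}
Let $\tilde y=S(f,u_h+g)$ and $\tilde z=S(y_h-y_d,0)$. Then
\[
\langle\tilde z-z,u-u_h\rangle_\Gamma=(y_h-y,y-\tilde y)_\Omega
\le\tfrac14\|y_h-\tilde y\|_{0,\Omega}^2 ,
\]
so \eqref{vi} gives
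$\|u-u_h\|_{0,\Gamma}\lesssim\|\tilde z-\widehat z_h\|_{0,\Gamma}+\|\tilde y-y_h\|_{0,\Omega}$.
We also have $\|y-\tilde y\|_{1,\Omega}\lesssim\|u-u_h\|_{0,\Gamma}$ and
$\|z-\tilde z\|_{1,\Omega}\lesssim\|y-y_h\|_{0,\Omega}$. The first two assertions
now follow from Lemma~\ref{lem:apost}, applied to $\tilde y$ and $\tilde z$.

For the third, the first term of $\xi_K$ is bounded by the error through the
triangle inequality, and the last term is equivalent to the first by \eqref{bdm}.
The element residuals are bounded by the error and the oscillation through the
standard bubble function argument \cite[(19), (22)]{lc2020}, which does not involve
the boundary condition.
\end{proof}

\begin{remark}
The term $r_h$ is lost in the proof of \cite[Lemma 4.5]{lc2020}. There the discrete
boundary condition is tested with the trace of an error, which need not belong to
$M_h^k$.
\end{remark}

\subsection{Reliability of the error estimator for $k=1$}
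For $F\in\Eb$, let $\omega_F$ be the union of the elements that meet $F$. Let
$\gamma_F$ be the union of the boundary faces that meet $F$ and have the same outer
normal as $F$. For general $k$ we define
\[
\osc(g,F)=h_F^{1/2}\min_{q\in\mathcal{P}^{k-1}}\|g-q\|_{0,\gamma_F},\qquad
\osc(g)^2=\sum_{F\in\Eb}\osc(g,F)^2 .
\]
If $g$ is smooth on each side of $\Omega$, then $\osc(g)$ is of order $k+\frac12$ in
the mesh size. We abbreviate
\[
\zeta=\eta+\osc(g),\qquad
\zeta_F=\Big(\sum_{K\subset\omega_F}\eta_K^2\Big)^{1/2}+\osc(g,F),\qquad
\varepsilon_F=h_F^{-d/2}\zeta_F ,
\]
so that $\sum_F\zeta_F^2\lesssim\zeta^2$. The next lemma says that a small
estimator makes $y_h$ and $z_h$ almost $C^1$.

\begin{lemma}\label{lem:jump}
Let $F\in\Eb$.
\begin{itemize}
\item[(i)] If $K$ and $K'$ contain a vertex $a$ of $F$, and $v_h\in\{y_h,z_h\}$, then
\[
\big|v_h|_K(a)-v_h|_{K'}(a)\big|
+h_F\big|\nabla v_h|_K(a)-\nabla v_h|_{K'}(a)\big|\lesssim h_F\varepsilon_F .
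\]
\item[(ii)] On every boundary face that meets $F$ we have
$|z_h-\widehat z_h|+h_F|\partial_\n z_h|\lesssim h_F\varepsilon_F$.
\item[(iii)] There is $q\in\mathcal{P}^{k-1}$ with
$|\Pi u_h+q-\partial_\n y_h|\lesssim\varepsilon_F$ on $\gamma_F$.
\end{itemize}
\end{lemma}
\begin{proof}
A solution of \eqref{hdg} satisfies
$\partial_\n v_h+\widehat\bs_h\cdot\n=(\bs_h+\nabla v_h)\cdot\n+\tau(v_h-\widehat v_h)$.
On each face of $K$, with $\nabla_T$ the tangential gradient, inverse estimates
therefore give the pointwise bound
\[
h_K^{-1}|v_h-\widehat v_h|+|\nabla_T(v_h-\widehat v_h)|
+|\partial_\n v_h+\widehat\bs_h\cdot\n|\lesssim h_K^{-d/2}\xi_K .
\]
The numerical trace and flux are single valued, so this controls the jumps of $v_h$
and $\nabla v_h$ across interior faces. As $\Omega$ is Lipschitz, the elements
around $a$ are connected through faces containing $a$, and (i) follows. Assertions
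(ii) and (iii) follow from \eqref{flux}. In (iii), $q$ is the minimizer in
$\osc(g,F)$, and we use $|\Pi g-q|\lesssim h_F^{-d/2}\osc(g,F)$.
\end{proof}

For $k=1$ the discrete control is locally close to a monotone function of one
variable. Its variation can then be recovered from its face means.

\begin{lemma}\label{lem:k1}
If $k=1$, then $h_F^{1/2}\|u_h-\Pi u_h\|_{0,F}\lesssim\zeta_F$ for all $F\in\Eb$.
\end{lemma}
\begin{proof}
Let $K$ be the element containing $F$. Since $y_h$ and $z_h$ are affine on each
element, Lemma~\ref{lem:jump} gives a constant $c$ with
$|\Pi u_h-c|\lesssim\varepsilon_F$ on $\gamma_F$. It also shows that
$\mathbf{e}_0=-\nabla z_h|_K/\alpha$ satisfies
$|\mathbf{e}_0\cdot\n_{F'}|\lesssim\varepsilon_F$ for all boundary faces $F'$ that
meet $F$.

Let $\mathbf{e}$ be the projection of $\mathbf{e}_0$ onto the orthogonal complement
of all these normals. Only finitely many normals occur on $\Gamma$, so
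$|\mathbf{e}-\mathbf{e}_0|\lesssim\varepsilon_F$. Hence there is an affine function
$\ell$ with gradient $\mathbf{e}$ and
$|\ell+\widehat z_h/\alpha|\lesssim h_F\varepsilon_F\lesssim\varepsilon_F$ on
$\gamma_F$. The Lipschitz function $v=\PU\ell$ then satisfies
\begin{equation}\label{k1a}
|u_h-v|+|\Pi v-c|\lesssim\varepsilon_F\quad\text{on }\gamma_F .
\end{equation}

We claim that $\|\nabla v\|_{L^1(F)}\lesssim h_F^{d-2}\varepsilon_F$. We may assume
$\mathbf{e}\ne0$. The vector $\mathbf{t}=\mathbf{e}/|\mathbf{e}|$ is tangent to
$\gamma_F$, and $\partial_{\mathbf{t}}v=|\nabla v|\ge0$. Let $\chi$ be the continuous
piecewise affine function that equals $1$ at the vertices of $F$ and $0$ at all
other vertices.

When we integrate $\partial_{\mathbf{t}}(\chi(v-c))$ over $\gamma_F$, no boundary term
appears. Indeed, let $\Sigma$ be a $(d-2)$-simplex in the relative boundary of
$\gamma_F$. If $\Sigma$ does not meet $F$, then $\chi=0$ on $\Sigma$. Otherwise
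$\Sigma$ lies in two boundary faces that meet $F$ and have linearly independent
normals. Both normals are orthogonal to $\mathbf{t}$. This is impossible for $d=2$,
and for $d=3$ it means that $\mathbf{t}$ is parallel to $\Sigma$.

Since $\partial_{\mathbf{t}}\chi$ is constant on each face, we obtain the claim:
\[
\|\nabla v\|_{L^1(F)}\le\int_{\gamma_F}\chi\,\partial_{\mathbf{t}}v
=-\int_{\gamma_F}(\Pi v-c)\,\partial_{\mathbf{t}}\chi\lesssim h_F^{d-2}\varepsilon_F .
\]
As $F$ has dimension at most two, the Sobolev--Poincar\'e inequality gives
\[
\|v-\overline v_F\|_{0,F}\lesssim h_F^{(3-d)/2}\|\nabla v\|_{L^1(F)}
\lesssim h_F^{(d-1)/2}\varepsilon_F .
\]
Together with \eqref{k1a}, this yields
$h_F^{1/2}\|u_h-\overline v_F\|_{0,F}\lesssim h_F^{d/2}\varepsilon_F=\zeta_F$.
\end{proof}

Since $\nu_2(g-\Pi g)\le\osc(g)$, Lemma~\ref{lem:k1}, \eqref{dualL2} and
Theorem~\ref{thm:equiv} imply the first main result.

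\begin{theorem}\label{thm:k1}
Let $k=1$ and $d\in\{2,3\}$. Then $E+\nu_2(r_h)\lesssim\eta+\osc(g)$.
\end{theorem}

\subsection{Reliability up to a logarithm for $k=2$}
For quadratic elements, a weaker form of Lemma~\ref{lem:k1} holds with the $L^1$
norm. It rests on the following property of truncated quadratic splines.

\begin{lemma}\label{lem:spline}
Let $J$ consist of $I=[0,1]$ and at most one adjacent interval on each side. Let
$w\in C^1(J)$ be quadratic on each interval, with $w'=0$ at each endpoint of $I$
that has no adjacent interval. Put $v=w_+$, and let $\Pi$ be the intervalwise
$L^2$-projection onto $\mathcal{P}^2$. If $|\Pi v-\ell|\le\varepsilon$ on $J$ for a
continuous function $\ell$ that is affine on each interval, then
\[
\|v-\Pi v\|_{L^1(I)}\le C\varepsilon
\]
with an absolute constant $C$.
\end{lemma}
\begin{proof}
Since $\Pi$ is bounded in $L^1$, it suffices to approximate $v$ in $L^1(I)$ by some
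quadratic. Let $B(x)=\frac12x^2(1-x)^2$ and $L=B''=6x^2-6x+1$. The polynomial $L$ is
orthogonal to $\mathcal{P}^1$, so $|\int_IvL|\le\varepsilon$. The same holds on the
adjacent intervals after mapping them onto $I$.

\emph{Step 1: $w$ is convex on $I$.} Then $v$ is convex, and $v''$ is a nonnegative
measure on $(0,1)$. Let $T$ be the left tangent of $v$ at $\frac12$. Then
\begin{equation}\label{convex}
\|v-T\|_{L^1(I)}=\frac12\int\min\{x,1-x\}^2\,dv''\le4\int B\,dv''
=4\int_IvL\le4\varepsilon .
\end{equation}

\emph{Step 2: if $w(0)<0<w'(0)$, then $|\ell(0)|\le C\varepsilon$.} Since
$w'(0)\ne0$, there is an interval to the left of $I$. Reflect and rescale it onto
$[0,1]$, keeping the point $0$ fixed. Then $w$ becomes $\tilde w(x)=-a-bx+cx^2$ with
$a,b>0$. It suffices to show $\|\tilde w_+\|_{L^1(0,1)}\le C\varepsilon$, because
then $|\Pi\tilde w_+|\le C\varepsilon$.

If $\tilde w_+\ne0$, then $c>0$, the function $\tilde w_+$ is convex, and it vanishes
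exactly on an interval $[0,t]$. If $t\ge\frac12$, we apply \eqref{convex} with
$T=0$. If $t<\frac12$, then $\varepsilon\ge2c\int_{1/2}^1B=c/60$, and
$\tilde w_+\le c$. This proves the assertion. By symmetry,
$|\ell(1)|\le C\varepsilon$ if $w(1)<0$ and $w'(1)<0$.

\emph{Step 3: $w$ is concave on $I$.} We may assume that $w$ takes both signs on
$I$, since otherwise $v$ is quadratic. Then $w$ is negative at one or both
endpoints, and by concavity Step~2 applies at each such endpoint. If both values
are negative, then $\|v\|_{L^1(I)}=\int_I\Pi v\le C\varepsilon$.

By symmetry it remains to treat the case $w(0)<0\le w(1)$. Then $w<0$ on $[0,t)$ and
$w\ge0$ on $[t,1]$ for some $t\in(0,1)$, and
\[
D(w):=\Big|\int_IvL\Big|+|(\Pi v)|_I(0)|\le C\varepsilon .
\]
Since $v=w+w_-$, it suffices to bound $\|w_-\|_{L^1(I)}$ or $\|v\|_{L^1(I)}$ by
$CD(w)$.

Let $t\le\frac1{10}$. Concavity gives $\|w_-\|_{L^1(I)}\le t|w(0)|$. The value of the
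projection at $0$ is given by the kernel $9-36x+30x^2$, which is at most $9$ on $I$.
Hence
\[
(\Pi v)|_I(0)\le w(0)+9\|w_-\|_{L^1(I)}\le-\|w_-\|_{L^1(I)} .
\]

Let $t\ge\frac9{10}$. Then $L\ge\frac25$ on $[t,1]$, so
$\|v\|_{L^1(I)}\le\frac52D(w)$.

For the remaining $t$, consider the set of concave $w\in\mathcal{P}^2(I)$ with
$\max_I|w|=1$, $w(1)\ge0$ and a zero $t\in[\frac1{10},\frac9{10}]$. This set is
compact, and $D$ is continuous and positively homogeneous. So we only need to show
that $D$ does not vanish on it. Each such $w$ is nonpositive on $[0,t]$ and
nonnegative on $[t,1]$. If $D(w)=0$, then $\Pi v=\beta x$ with $\beta=2\int_Iv>0$.
The function $v-\beta x$ is negative on $(0,t]$ and concave on $[t,1]$. The set where
it is positive is thus an interval with endpoints $s_1\le s_2$; if the set is empty,
take $s_1=s_2=1$. Then
\[
\int_I(v-\beta x)(x-s_1)(s_2-x)\,dx>0,
\]
which contradicts the orthogonality of $v-\Pi v$ to $\mathcal{P}^2$.
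\end{proof}

For $t>0$ we define
\[
\Phi_2(t)=t\sqrt{\log(2+1/t)},\qquad \Phi_3(t)=t^{7/8},
\]
and we set $\Phi_2(0)=\Phi_3(0)=0$. The index refers to the dimension.

\begin{theorem}\label{thm:k2}
Let $k=2$ and $d=2$. For every $M>0$ there is $h_0>0$, depending on $M$, $\Omega$,
$\alpha$, $u_a$, $u_b$ and the shape regularity, with the following property. If
$\|f\|_{0,\Omega}+\|y_d\|_{0,\Omega}+\|g\|_{0,\Gamma}\le M$ and $h_F\le h_0$ for all
$F\in\Eb$, then
\[
E\lesssim\Phi_2\big(\eta+\osc(g)\big).
\]
\end{theorem}
\begin{proof}
Put $r=u_h-\Pi u_h$ and $w_h=-\widehat z_h/\alpha$. Then $|r|\lesssim1$. By
Theorem~\ref{thm:equiv} and \eqref{dualL2}, we have to show
$\|r\|_*\lesssim\Phi_2(\zeta)$. Assume first that
\begin{equation}\label{sep}
\text{for every $F\in\Eb$, either $w_h\le u_b$ on $\gamma_F$ or $w_h\ge u_a$ on $\gamma_F$.}
\end{equation}

Fix $F$. If an endpoint of $F$ is a corner of $\Omega$, then
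$|\nabla z_h|\lesssim\varepsilon_F$ there, by Lemma~\ref{lem:jump}(i) and (ii). We
add to $-z_h/\alpha$ a quadratic on $F$ so that its derivative along $F$ vanishes at
such corners. We then add affine functions on the other edges of $\gamma_F$ to make
the result $C^1$. By Lemma~\ref{lem:jump}, this gives a quadratic $C^1$ spline $w$ on
$\gamma_F$ with $|w-w_h|\lesssim h_F\varepsilon_F$.

By Lemma~\ref{lem:jump}(i) and (iii), $\Pi u_h$ is within $C\varepsilon_F$ of a
continuous piecewise affine function on $\gamma_F$. By \eqref{sep}, we have
$u_h=u_a+(w_h-u_a)_+$ or $u_h=u_b-(u_b-w_h)_+$ on $\gamma_F$. Replacing $w_h$ by $w$
changes these expressions by $O(\varepsilon_F)$. Lemma~\ref{lem:spline}, applied
after scaling to $w-u_a$ or $u_b-w$, therefore yields
\[
\|r\|_{L^1(F)}\lesssim h_F\varepsilon_F=\zeta_F .
\]

The function $r$ has mean zero on each edge, and
$\|r\|_{L^{p/(p-1)}(F)}\lesssim\zeta_F^{1-1/p}$ for $p\ge2$. With $K_F$ the element
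containing $F$, \eqref{sqrtp} and H\"older's inequality give
\[
\langle r,\varphi\rangle_\Gamma
\lesssim\sqrt p\sum_{F\in\Eb}\zeta_F^{1-1/p}h_F^{1/p}\|\nabla\varphi\|_{0,K_F}
\lesssim\sqrt p\,\zeta^{1-1/p}\|\nabla\varphi\|_{0,\Omega}.
\]
If $\zeta=0$ we are done. Otherwise the choice $p=2+\log(2+1/\zeta)$ proves the
claim.

Now suppose that \eqref{sep} fails for some $F$, so that $w_h$ varies by more than
$u_b-u_a$ on $\gamma_F$. Let $\tilde z=S(y_h-y_d,0)$. Inverse estimates and Lemmas
\ref{lem:jump} and \ref{lem:apost} give
\[
u_b-u_a\lesssim\|\nabla z_h\|_{0,\omega_F}+\zeta_F
\lesssim\|\nabla\tilde z\|_{0,\omega_F}+\zeta .
\]
By \eqref{stab}, $\|y_h-y_d\|_{0,\Omega}\lesssim1+M$. The operator
$S(\cdot,0):L^2(\Omega)\to H^1(\Omega)$ is compact, so the functions
$|\nabla\tilde z|^2$ that can occur are uniformly integrable. For small $h_0$ the
term $\|\nabla\tilde z\|_{0,\omega_F}$ can thus be absorbed. Then $\zeta\gtrsim1$,
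and $\|r\|_*\lesssim1\lesssim\Phi_2(\zeta)$.
\end{proof}

\section{Limits of reliability and efficiency for $k\ge2$}\label{sec5}
In this section $\Omega=(0,1)^d$, $k\ge2$ and $g=0$. The parameters $\alpha>0$ and
$u_a<u_b$ are arbitrary. A quadratic adjoint state can lift the control off the
bound $u_a$ on a very small set. On a mesh that is coarse near this set, the scheme
sees only the mass of the resulting cap, whereas the error sees its norm
$\|\cdot\|_*$. We combine infinitely many caps in one problem by a gliding hump
argument.

\subsection{Construction of the data and the meshes}
For $j\ge1$ let $a_j=(2^{-j},0)$ if $d=2$ and $a_j=(2^{-j},\frac12,0)$ if $d=3$. Put
$R_j=2^{-j-3}$ and $B_j=B(a_j,R_j)$. The balls $B(a_j,2R_j)$ are disjoint and meet
$\Gamma$ only in the side $x_d=0$. Let $\chi_j(x)=\chi(|x-a_j|/R_j)$, where $\chi$ is
smooth, $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For
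$0<\delta_j\le\min\{R_j/2,\sqrt{u_b-u_a}\}$ define
\[
Q_j=\delta_j^2-|x-a_j|^2,\qquad c_j=(Q_j)_+|_\Gamma,\qquad m_j=\delta_j^{d+1}.
\]
Then
\begin{equation}\label{cap}
\|c_j\|_{L^p(\Gamma)}\approx\delta_j^{2+(d-1)/p},\qquad
\|c_j\|_{L^1(\Gamma)}\approx m_j,\qquad \|c_j\|_*\approx\Phi_d(m_j).
\end{equation}
Only the last relation needs a comment. For $d=2$, the upper bound follows from
\eqref{sqrtp} with $p=|\log\delta_j|$. The lower bound follows by testing with
$\min\{1,(\log|x-a_j|/\log\delta_j)_+\}$, whose $H^1$ norm is
$O(|\log\delta_j|^{-1/2})$. For $d=3$ we have $\Phi_3(m_j)=\delta_j^{7/2}$. Here we use
the trace embedding $H^1(\Omega)\to L^4(\Gamma)$ and the test function
$(2-|x-a_j|/\delta_j)_+$, whose $H^1$ norm is $O(\delta_j^{1/2})$.

Let $\mathcal{G}$ be the fundamental solution of $-\Delta$, and put
\[
v_j(x)=2\chi_j(x)\int_\Gamma\mathcal{G}(x-x')c_j(x')\,dx',\qquad
f_j=-\Delta v_j+v_j .
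\]
The jump relation for the single layer potential gives $\partial_\n v_j=c_j$ on
$\Gamma$. The potential is harmonic in $\Omega$, the kernel $\mathcal{G}$ is locally
square integrable, and the supports of $\nabla\chi_j$ and $c_j$ are at least $R_j/2$
apart. Hence
\begin{equation}\label{vj}
\|v_j\|_{0,\Omega}+\|f_j\|_{0,\Omega}\le A_jm_j
\end{equation}
with $A_j$ independent of $\delta_j$. By $H^2$ regularity of the Neumann problem in
a half-space,
$\|v_j\|_{2,\Omega}\lesssim\|f_j\|_{0,\Omega}+\|c_j\|_{1/2,\mathbb{R}^{d-1}}$, which
tends to zero with $\delta_j$. From now on we require $\delta_j$ to be so small that
$\|v_j\|_{2,\Omega}\le2^{-j}$.

With $x_c$ the centre of $\Omega$, we set
\[
y=u_a|x-x_c|^2+\sum_jv_j,\qquad z=-\alpha\Big(u_a+\sum_j\chi_jQ_j\Big),\qquad
u=u_a+\sum_jc_j .
\]
The functions $\chi_jQ_j$ have disjoint supports and are uniformly bounded in
$W^{2,\infty}$. So $\|z\|_{2,\Omega}\lesssim1$, and also
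$\|y-v_j\|_{2,\Omega}\lesssim1$. On $\Gamma$ we have $\partial_\n y=u$,
$\partial_\n z=0$ and $u=\PU(-z/\alpha)$. Thus $(y,z,u)$ solves \eqref{opt} for the
data
\[
f=-\Delta y+y,\qquad y_d=y+\Delta z-z,\qquad g=0 .
\]

Let $\mathcal{T}_0$ be the Kuhn triangulation of $\Omega$. We obtain $\mathcal{T}_j$
from $\mathcal{T}_{j-1}$ as follows. As long as there is an element $K\not\subset B_j$
with $h_K>m_j$, we bisect it by newest vertex bisection and restore conformity. The
resulting meshes are uniformly shape regular. By
\cite[Theorems 5.1 and 5.2]{s2008}, every element $K'$ created in such a step
satisfies
\begin{equation}\label{nvb}
h_K\lesssim h_{K'},\qquad\operatorname{dist}(K,K')\lesssim h_{K'} .
\end{equation}
In particular the process terminates. The mesh size of $\mathcal{T}_j$ is at most
$2R_j$. We write $\eta_j$, $E_j$, $\osc_j$ and $r_j$ for $\eta$, $E$, $\osc(f,y_d)$ and
$r_h$ on $\mathcal{T}_j$.

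\begin{lemma}\label{lem:hump}
There are constants $C_j\ge1$, depending on $j$ and $\delta_1,\dots,\delta_{j-1}$
but not on $\delta_j,\delta_{j+1},\dots$, such that on $\mathcal{T}_j$
\begin{gather}
\eta_j+\|r_j-c_j\|_{0,\Gamma}\le C_jm_j,\label{hump}\\
C_j^{-1}\|c_j\|_{L^p(\Gamma)}\le\nu_p(c_j)\le C_j\|c_j\|_{L^p(\Gamma)}
\qquad(1\le p\le2).\label{humpp}
\end{gather}
\end{lemma}
\begin{proof}
In this proof $C_j$ may grow from line to line. By \eqref{nvb}, an element of
$\mathcal{T}_j\setminus\mathcal{T}_{j-1}$ that meets $B(a_j,R_j/2)$ has diameter
$\gtrsim R_j$. The diameters of the faces on which $c_j$ does not vanish are
therefore bounded below in terms of $j$ and $\mathcal{T}_{j-1}$ alone. This gives
\eqref{humpp}. Together with an inverse estimate, it also gives
\begin{equation}\label{Pic}
\|\Pi c_j\|_{0,\Gamma}\le C_jm_j .
\end{equation}

Let $y_h^\circ$ be the scalar component of $S_h(f,u)$, and let $\widehat z_h^\circ$ be
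the trace component of $S_h(y-y_d,0)$. The functions $z$ and $y-v_j$ are quadratic
on $B_j\cap\Omega$, so Lemma~\ref{lem:apriori} applies to them with $H=m_j$. To $v_j$
we apply \eqref{stab}, \eqref{vj} and \eqref{Pic}. By linearity,
\[
\xi(f,u)+\xi(y-y_d,0)+\|y-y_h^\circ\|_{0,\Omega}
+\|z-\widehat z_h^\circ\|_{0,\Gamma}\le C_jm_j .
\]
By \eqref{sym},
\[
\langle\widehat z_h-\widehat z_h^\circ,u-u_h\rangle_\Gamma
=(y_h-y,y_h^\circ-y_h)_\Omega\le\tfrac14\|y-y_h^\circ\|_{0,\Omega}^2 ,
\]
so \eqref{vi} yields $\|u-u_h\|_{0,\Gamma}\le C_jm_j$. From \eqref{stab} we get
\[
\|y_h-y_h^\circ\|_{0,\Omega}+\xi(0,u_h-u)\le C_jm_j,
\quad\text{and then}\quad \xi(y_h-y,0)\le C_jm_j .
\]
The triangle inequality for $\xi$ now gives $\eta_j\le C_jm_j$. Finally,
\[
r_j-c_j=(I-\Pi)(u_h-u)+(I-\Pi)(u-c_j)-\Pi c_j .
\]
The first and last terms have already been estimated. The function $u-c_j$ is
uniformly Lipschitz, and it is constant on every boundary face of diameter greater
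than $m_j$. So the middle term is $O(m_j)$.
\end{proof}

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
Let $\Omega=(0,1)^d$, $d\in\{2,3\}$, $k\ge2$ and $g=0$. Let
$\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(t)=o(\Phi_d(t))$ as
$t\to0$. Then there are data $f,y_d\in L^2(\Omega)$ and nested bisection meshes
$\mathcal{T}_j$, with mesh size tending to zero, such that $E_j>0$, $\eta_j\to0$ and
\[
\frac{\eta_j+\osc_j+\Phi(\eta_j)}{E_j}\longrightarrow0 .
\]
In particular, Theorem~\ref{thm:k1} does not extend to any $k\ge2$, and the function
$\Phi_2$ in Theorem~\ref{thm:k2} cannot be replaced by any such $\Phi$.
\end{theorem}
\begin{proof}
We have $t=o(\Phi_d(t))$ and $\Phi_d(Ct)\le C\Phi_d(t)$ for $C\ge1$. Since $C_j$ is
known before $\delta_j$ is chosen, we can choose $\delta_1,\delta_2,\dots$
successively so small that
\begin{equation}\label{choice}
C_jm_j+\Phi(C_jm_j)\le\Phi_d(m_j)/j,\qquad C_j+R_j^{-1}\le|\log\delta_j| .
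\end{equation}
By \eqref{hump} and \eqref{cap}, we then have $\eta_j+\Phi(\eta_j)\le\Phi_d(m_j)/j$,
and $\|r_j\|_*\approx\Phi_d(m_j)$ for large $j$. Theorem~\ref{thm:equiv} gives
\begin{equation}\label{Ej}
E_j\approx\Phi_d(m_j)\quad\text{for large }j .
\end{equation}
It remains to recall that $\osc_j\le\eta_j$ and to discard finitely many meshes.
\end{proof}

By \eqref{dualL2} and Theorem~\ref{thm:equiv}, the estimator $\eta+\nu_2(r_h)$ is
reliable for every $k$. For $k=1$ it is also efficient up to data oscillation, by
Theorems \ref{thm:equiv} and \ref{thm:k1}. For $k\ge2$ this is no longer true, and no
other exponent helps.

\begin{theorem}\label{thm:Lp}
Let $\Omega=(0,1)^d$, $d\in\{2,3\}$, $k\ge2$, $g=0$ and $1\le p\le\infty$. There are
data $f,y_d\in L^2(\Omega)$ and nested bisection meshes, with mesh size tending to
zero, such that
\[
\frac{\eta_j+\nu_p(r_j)}{E_j+\osc_j}\longrightarrow
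\begin{cases}
0&\text{if $d=2$, $p=1$, or $d=3$, $p<4/3$,}\\
\infty&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{proof}
Since $\nu_p\gtrsim\nu_2$ for $p\ge2$, we may assume $p\le2$. Choose $\delta_j$ as in
\eqref{choice}, with $\Phi(t)=t$. By \eqref{hump} and \eqref{Ej},
\begin{equation}\label{nup}
\eta_j+\osc_j+|\nu_p(r_j)-\nu_p(c_j)|\lesssim C_jm_j=o(E_j).
\end{equation}
For $p=1$, \eqref{humpp} gives $\nu_1(c_j)\lesssim C_jm_j=o(E_j)$. In general, up to
powers of $|\log\delta_j|$, the quantity $\nu_p(c_j)$ is of order
$\delta_j^{2+(d-1)/p}$, while $E_j$ is of order $\delta_j^3$ for $d=2$ and
$\delta_j^{7/2}$ for $d=3$. Comparing exponents settles all cases except $d=3$,
$p=4/3$.

In that case we use elongated caps,
\[
Q_j=\delta_j^2-(x_1-2^{-j})^2-\frac{4\delta_j^2}{R_j^2}\big(x_2-\tfrac12\big)^2-x_3^2,
\qquad m_j=\delta_j^3 .
\]
This quadratic is even in $x_3$, has a uniformly bounded Hessian, takes its maximum
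$\delta_j^2$ at $a_j$, and is positive only in $B(a_j,R_j/2)$. Moreover,
$\|c_j\|_{L^1(\Gamma)}\lesssim m_j$, and the Lipschitz constant of $c_j$ is
$O(\delta_j)$. These are the only properties used in the construction of the data
and in Lemma~\ref{lem:hump}, which therefore remain valid. We impose the second
condition in \eqref{choice}.

On each slice $x_2=\mathrm{const}$, the function $c_j$ lies between zero and the
planar cap of radius $\delta_j$. Integrating the planar bound in \eqref{cap} over
the slices gives $\|c_j\|_*\lesssim\Phi_2(m_j)$. By Theorem~\ref{thm:equiv} and
\eqref{hump}, $E_j+\osc_j\lesssim\delta_j^3|\log\delta_j|$. On the other hand,
$\|c_j\|_{L^{4/3}(\Gamma)}\approx\delta_j^{11/4}R_j^{3/4}$. So \eqref{hump} and
\eqref{humpp} give $\nu_{4/3}(r_j)\gtrsim\delta_j^{11/4}|\log\delta_j|^{-2}$ for large
$j$.
\end{proof}

\section{Examples with vanishing estimator}\label{sec6}
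We now show that for higher degrees the estimator can miss the error completely.
Both examples use the following criterion.

\begin{lemma}\label{lem:crit}
Let $Y,Z\in W_h^k\cap C^1(\overline\Omega)$ and $U=\PU(-Z|_\Gamma/\alpha)$. Suppose
that $\partial_\n Z=0$ and $\partial_\n Y=\Pi U$ on $\Gamma$. Then for the data
\[
f=-\Delta Y+Y\in W_h^k,\qquad y_d=Y+\Delta Z-Z\in W_h^k,\qquad g=0,
\]
we have $\eta=0$ and $E\approx\|U-\Pi U\|_*$.
\end{lemma}
\begin{proof}
We have $S_h(f,U)=S_h(f,\Pi U)$. Lemma~\ref{lem:apriori} with $H=0$ shows that
$(-\nabla Y,Y,Y)$, $(-\nabla Z,Z,Z)$ and $U$ solve \eqref{dopt}, and that $\eta=0$.
Theorem~\ref{thm:equiv} gives the size of $E$.
\end{proof}

\begin{theorem}\label{thm:zero}
Let $\Omega=(0,1)^2$, $k\ge3$ and $g=0$. Let $h=1/N$ with $N$ even and
$h^2\le u_b-u_a$. Let $\Th$ consist of the $N^2$ squares of side $h$, each cut along
both diagonals. Then there are $f,y_d\in W_h^k$ with
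$\|f\|_{L^\infty(\Omega)}+\|y_d\|_{L^\infty(\Omega)}\lesssim1$ such that
\[
\eta=\osc(f,y_d)=0\qquad\text{and}\qquad E\approx h^{5/2}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a kink whose projection has lower degree.} The polynomial
$W_0(s)=ks^{k-1}-(k-1)s^k$ increases from $0$ to $1$ on $[0,1]$. Since $k\ge3$, we
have $W_0'(0)=W_0'(1)=0$. Let $L_k$ be the Legendre polynomial on $[0,1]$ with
$L_k(1)=1$, and put
\[
I(c)=\int_0^1(W_0-c)_+L_k\,ds .
\]
Then $I(0)=-(k-1)\int_0^1s^kL_k\,ds<0$. For $c<1$ close to $1$, the integrand is
supported where $L_k>0$, so $I(c)>0$. Choose $c\in(0,1)$ with $I(c)=0$ and put
$W=W_0-c$. The projection $\Lambda$ of $W_+$ onto $\mathcal{P}^k$ then belongs to
$\mathcal{P}^{k-1}$. The difference $R=W_+-\Lambda$ is not zero, because $W_+$ is not a
polynomial.

\emph{Step 2: a $C^1$ lifting of $\Lambda$.} For $(s,t)\in[0,1]^2$ define
\begin{gather*}
G_i(s,t)=\frac{(t-s)_+^i\,(t+is)}{i+1}\quad(2\le i\le k-1),\\
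G_1(s,t)=G_2(1-s,t),\qquad G_0(s,t)=\tfrac12t^2 .
\end{gather*}
These functions are $C^1$, and they are polynomials of degree at most $k$ on the
four triangles cut out by the diagonals. Each vanishes together with its gradient
on $t=0$, and each satisfies $\partial_sG_i=0$ on $s=0$ and on $s=1$. The traces
$\partial_tG_i(s,1)$ are
\[
1\quad(i=0),\qquad s(2-s)\quad(i=1),\qquad
(1-s)^{i-1}\big(1+(i-1)s\big)\quad(i\ge2).
\]
The first three are $1$, $2s-s^2$ and $1-s^2$, which span $\mathcal{P}^2$. For
$i\ge3$ the $i$th trace has degree exactly $i$. So the traces span
$\mathcal{P}^{k-1}$, and some linear combination $G$ of the $G_i$ satisfies
$\partial_tG(s,1)=\Lambda(s)$.

\emph{Step 3: the discrete solution.} Extend $W$, $\Lambda$, $R$ and $G$ evenly and
$2$-periodically in $s$, and extend $G$ by zero to $t<0$. The extensions of $W$ and
$G$ are $C^1$. With $x_c$ the centre of $\Omega$, put
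\begin{align*}
Z&=-\alpha\Big(u_a+h^2W\Big(\frac{x_1}{h}\Big)\Big),\\
Y&=u_a|x-x_c|^2+h^3G\Big(\frac{x_1}{h},1-\frac{x_2}{h}\Big)
+h^3G\Big(\frac{x_1}{h},1-\frac{1-x_2}{h}\Big).
\end{align*}
Both functions belong to $W_h^k\cap C^1(\overline\Omega)$ and are bounded in
$W^{2,\infty}(\Omega)$ uniformly in $h$. Moreover, $\partial_\n Z=0$ on $\Gamma$.

On the vertical sides $W=-c<0$, because $N$ is even. There $U=u_a=\partial_\n Y$. On
the horizontal sides the upper bound is inactive, and
\[
U=u_a+h^2W_+(x_1/h),\qquad \Pi U=u_a+h^2\Lambda(x_1/h)=\partial_\n Y .
\]
Hence Lemma~\ref{lem:crit} applies.

\emph{Step 4: the error.} The residual $U-\Pi U$ equals $h^2R(x_1/h)$ on the
horizontal sides and vanishes on the vertical ones. By \eqref{dualL2},
$\|U-\Pi U\|_*\lesssim h^{5/2}$. The function $\varphi=R(x_1/h)(1-x_2/h)_+$ satisfies
$\|\varphi\|_{1,\Omega}\lesssim h^{-1/2}$ and
$\langle U-\Pi U,\varphi\rangle_\Gamma=h^2\int_0^1R^2\,ds$. This gives the matching
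lower bound.
\end{proof}

\begin{remark}
Started on this mesh, an adaptive algorithm that stops when $\eta\le\mathrm{tol}$
returns a wrong solution at once, for every tolerance. The undetected error is of
lower order than the nominal accuracy $h^k$. The discontinuity of the data is not
the cause. On a fixed mesh, $\eta$ and $E$ depend continuously on
$f,y_d\in L^2(\Omega)$. By density there are global polynomials $f$ and $y_d$ for
which $\eta$ is as small as we wish while $E\gtrsim h^{5/2}$.
\end{remark}

For large degrees and symmetric bounds, the same effect occurs on every mesh, also
in three dimensions.

\begin{theorem}\label{thm:borsuk}
Let $u_a=-u_b$ and $g=0$. Let $k\ge11$ if $d=2$ and $k\ge26$ if $d=3$. For every
domain $\Omega$ and mesh $\Th$ as in Sections \ref{sec2} and \ref{sec3}, there are
$f,y_d\in W_h^k$, supported in one element, with $\eta=0<E$.
\end{theorem}
\begin{proof}
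Let $K$ have a boundary face $F$ with normal $\n$. Let $\theta$ be the affine
function that vanishes on $F$ and has $\partial_\n\theta=1$. Let $b$ be the product
of the $d$ barycentric coordinates that belong to the vertices of $F$. We extend
polynomials on $F$ constantly in the direction $\n$. For
$q\in\mathcal{P}^{k-3d}(F)$ and $\tilde q\in\mathcal{P}^{k-2d-1}(F)$, put
\[
Z=-\alpha\big(b^3q-\theta\,\partial_\n(b^3q)\big),\qquad Y=\theta b^2\tilde q
\quad\text{on }K,
\]
and $Y=Z=0$ elsewhere. Both polynomials have degree at most $k$ and are divisible by
$b^2$, so $Y,Z\in W_h^k\cap C^1(\overline\Omega)$. On $F$ we have $\partial_\n Z=0$,
$U=\PU(b^3q)$ and $\partial_\n Y=b^2\tilde q$. On the rest of $\Gamma$ all three
vanish.

Since $u_a=-u_b$, the map
\[
\mathcal{P}^{k-3d}(F)\to\mathcal{P}^k(F)\big/b^2\mathcal{P}^{k-2d-1}(F),\qquad
q\mapsto\big[\Pi\,\PU(b^3q)\big],
\]
is continuous and odd. The two spaces have dimensions $k-5$ and $5$ for $d=2$, and
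$\frac12(k-7)(k-8)$ and $7k-14$ for $d=3$. Under our assumptions the first dimension
is the larger one. By the Borsuk--Ulam theorem, the map has a zero $q$ with
$\max_F|b^3q|=2u_b$. For this $q$ we can choose $\tilde q$ so that
$\partial_\n Y=\Pi U$. The function $U$ vanishes on $\partial F$ and equals $u_b$ or
$-u_b$ on an open subset of $F$, so it is not a polynomial on $F$.
Lemma~\ref{lem:crit} completes the proof.
\end{proof}

\section{Conclusions}\label{sec7}
Whether the estimator of \cite{lc2020} detects the kinks of a variationally
discretized control depends on the polynomial degree. Let $g=0$. For $k=1$ the
estimator is reliable. For $k=2$ in the plane, on fine meshes, it loses exactly the
square root of a logarithm in the worst case. These bounds agree with the good
behaviour reported in \cite{lc2020}, where the experiments use $d=2$ and $k\le2$. For
$k\ge3$ in the plane, no function of $\eta$ that vanishes at zero bounds the error.
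Adding the dual norm $\|r_h\|_*$ gives two-sided bounds up to data oscillation for
every degree. For $k\ge2$ none of the norms $\nu_p$ can take its place.

Three questions remain open. For $d=3$ and $k=2$ we have proved no upper bound in
terms of $\eta$, so we do not know whether the exponent $7/8$ is attained. We have
not determined the smallest degree for which $\eta=0<E$ is possible in three
dimensions. Finally, the meshes of Section~\ref{sec5} are built by hand, and we do
not know whether D\"orfler marking can generate meshes with the same effect.

\end{document}
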